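# What a History Is Worth: Sharp Regret Laws for Contextual Dueling Bandits with and without Recycling

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender can ask a user to compare two items offered together, or to compare a new item with one consumed earlier. Sankagiri, Etesami, Fatemi and Grossglauser introduced the second model and saw in simulations that it gives lower regret. Worst-case rates do not explain this, since they are of order $\sqrt T$ in both models. We determine the optimal regret of both models, including the leading constant, when items are drawn from any bounded density and regret is averaged over any continuous population of users. Concurrent duels cost $(C_{\rm c}+o(1))T^{1/3}$. Comparisons with the last $W$ consumed items cost $(C_W+o(1))\log T$, for every $W\ge1$. The first constant comes from a convex control problem and the second from an optimal design problem. We also show that a full history gives logarithmic regret for every full-dimensional context distribution, with no margin condition, and beats concurrent duels by an unbounded factor outside a trivial case. On the unit ball, the optimal regret with horizon $W$ is of order $\sqrt{T/W}+\log T$.

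## 1 Introduction

A recommender that learns from comparisons must decide which comparisons to request. In the standard contextual dueling bandit [2, 3], it shows two currently available items and pays regret for both. This is the *concurrent* model. In the *history-constrained* model of Sankagiri et al. [1], it recommends one item and asks for a comparison with an item consumed before, whose regret has already been paid.

The authors of [1] prove an $\tilde O(\sqrt T)$ bound for their algorithm ROAM. They suggest that their model permits lower regret than any concurrent algorithm can achieve, and support this with simulations. They also ask what happens when only recent items may be recalled. We answer both questions.

**Theoretical Contribution.** We fix the context distribution, average regret over a population of users, and find the best value attainable by any algorithm. The population may be concentrated in an arbitrarily small neighbourhood of one user. Below, $W$ is the number of past items that the user can recall.

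| Context sets | Concurrent duels | Comparisons with history |
|---|---|---|
| $K$ i.i.d. items with a bounded density (Theorem 1) | $(C_{\rm c}+o(1))\,T^{1/3}$ | $(C_W+o(1))\log T$ for each $W\ge1$ |
| Any nondegenerate distribution (Theorem 2) | $\gg\log T$ | $\Theta(\log T)$ for $W=\infty$ |
| The unit ball (Theorem 3) | $\Theta(\sqrt T)$ | $\Theta(\sqrt{T/W}+\log T)$ |

The first row includes the item distribution and link used in the experiments of [1]. In that row, remembering even one item improves the regret exponentially.

The exponent $1/3$ has a simple explanation. The only concurrent duel with no regret compares the best item with itself, and it reveals nothing. Suppose we duel whenever the two best items are within $\tau$ of each other. We then make about $T\tau$ duels at a cost of about $\tau$ each. The squared estimation error is about $1/(T\tau)$, and it is paid in every round. The total, $T\tau^2+1/\tau$, is smallest at $\tau\approx T^{-1/3}$.

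**Algorithmic Contribution.** Our history algorithm always recommends greedily. Where ROAM picks the most uncertain comparison, it picks the comparison that most reduces future regret. It needs no knowledge of the item distribution, the population or $T$. Our concurrent algorithm duels the two best items when their estimated gap is below a threshold. The control problem determines how this threshold should depend on time and direction.

**Related Work.** The concurrent model has minimax regret $\tilde\Theta(d\sqrt T)$ [2, 3, 4]. Recent work improves the dependence on the link function and treats general utility classes [5, 6, 7]. In particular, [6] shows that duels match the usual worst-case guarantees for numerical rewards. With numerical rewards, however, diverse contexts and a margin condition give logarithmic regret [8, 9]. Theorem 1 shows that concurrent duels do not share this fast rate, while comparisons with history do.

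For finitely many arms, Bayesian regret of order $\log^2T$ goes back to Lai [10] (see also [11]), and Bayesian simple regret of order $1/T$ is established in [12]. The $\sqrt T$ rate on the sphere is due to [13] for numerical rewards, and the concurrent entry in our last row is its analogue. Free exploration was studied for finitely many arms in [14].

We borrow several ideas. The use of the van Trees inequality for regret lower bounds follows [8]. Our comparison rule is a sequential design of Wynn–Fedorov type [15]. Querying near ties is the principle of margin-based selective sampling [16]. The warm-up in Theorem 2 is the rich-history construction of [1].

## 2 Model and Algorithms

**Basic Setup.** Let $d\ge2$. The user is an unknown vector $\theta\in\Omega=\{\theta\in\mathbb R^d:0<\|\theta\|<b\}$, where $b$ is known. The context sets $\mathcal X_1,\mathcal X_2,\dots$ are i.i.d. nonempty compact subsets of the ball $\mathcal B(r)$, and their law does not depend on $\theta$.

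In round $t$ the algorithm sees $\mathcal X_t$ and chooses items $x_t,y_t$. Put $z_t=x_t-y_t$. The outcome $o_t$ takes the value $o\in\{\pm1\}$ with probability $F(o\langle z_t,\theta\rangle)$. The known link $F:\mathbb R\to(0,1)$ is smooth and satisfies $F(u)+F(-u)=1$, $F'>0$ and $k:=-(\log F)''>0$. The logistic and probit links qualify.

- In the **history model with horizon** $W\in\{1,2,\dots,\infty\}$, we require $x_t\in\mathcal X_t$ and $y_t\in\mathcal H_t=\{x_i:\max(1,t-W)\le i<t\}$. We set $z_1=0$. The regret of the round is $\max_{x\in\mathcal X_t}\langle x-x_t,\theta\rangle$. The model of [1] is $W=\infty$.
- In the **concurrent model**, $x_t,y_t\in\mathcal X_t$, and they may coincide. The regret of the round is the average of their two regrets.

Let $\rho_t(\theta)$ be the expected regret of round $t$, and let $R_T(\theta)=\sum_{t\le T}\rho_t(\theta)$. A *population* is a continuous probability density $p$ with compact support in $\Omega$. We write $\mathcal R^W_T(p)$ and $\mathcal R^{\rm c}_T(p)$ for the infimum of $\int R_T\,p$ in the two models. The infimum is over all algorithms, including those that know $p$, $T$ and the context law.

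The function
$$h(\theta)=\mathbb E\max_{x\in\mathcal X_1}\langle x,\theta\rangle$$
is convex and $r$-Lipschitz. Let $\ell(\theta,\theta')$ be the expected regret of user $\theta$ when the item is chosen greedily for $\theta'$. The Fisher information of one comparison is
$$\mathsf I_\theta(z)=\omega(\langle z,\theta\rangle)\,zz^\top,\qquad \omega(u)=\frac{F'(u)^2}{F(u)F(-u)},\qquad \omega_0:=\omega(0)=k(0).$$

In the **density model**, $\mathcal X_t$ consists of $K\ge2$ i.i.d. items from a bounded density $f$ with support $\mathcal S$. For $\theta\neq0$, let $z_\theta$ be the best item minus the second best, and let $g_\theta=\langle z_\theta,\theta\rangle$ be their gap.

**Algorithms.** Let $\hat\theta_t$ maximize the likelihood of rounds $1,\dots,t-1$ over $\mathcal B(b)$. Let $\hat h_t$ be the empirical version of $h$ built from $\mathcal X_1,\dots,\mathcal X_t$. With $\delta=t^{-1/8}$, estimate the Hessian of $h$ by
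$$(\hat H_t)_{ij}=\delta^{-2}\big[\hat h_t(\hat\theta_t+\delta e_i+\delta e_j)-\hat h_t(\hat\theta_t+\delta e_i)-\hat h_t(\hat\theta_t+\delta e_j)+\hat h_t(\hat\theta_t)\big].$$

> **Algorithm 1 (history model).** Input: $\gamma\in(0,1)$. Recommend any item in round 1. In each round $t\ge2$:
> 1. Recommend $x_t\in\arg\max_{x\in\mathcal X_t}\langle x,\hat\theta_t\rangle$.
> 2. Set $\hat M_t=I_d+\sum_{i<t}\mathsf I_{\hat\theta_t}(z_i)$ and $\hat G_t=\hat M_t^{-1}(\hat H_t+\gamma I_d)\hat M_t^{-1}$.
> 3. Toss a coin that shows heads with probability $\gamma$. On heads take $y_t=x_{t-1}$. On tails take $y_t\in\arg\max_{y\in\mathcal H_t}\operatorname{tr}\big(\hat G_t\mathsf I_{\hat\theta_t}(x_t-y)\big)$.

A *threshold* is a positive continuous function $\psi(\theta,s,z)$ on $\mathcal B(b)\times[0,1]\times\mathcal B(2r)$ that is even in $z$.

> **Algorithm 2 (concurrent model).** Input: $T$ and a threshold $\psi$.
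> 1. In the first $n=\lceil T^{1/4}\rceil$ rounds, duel two distinct random items.
> 2. In each later round, rank the items by $\hat\theta_t$. If $g_{\hat\theta_t}\le t^{-1/3}\psi(\hat\theta_t,t/T,z_{\hat\theta_t})$, let $x_t$ be the best item and $y_t$ the second best. Otherwise let both be the best item.

## 3 Main Result

Consider the density model. Near ties are described by the function
$$q_\theta(z)=K(K-1)\int f(y+z)f(y)\,\mathbb P_{x\sim f}\big(\langle x-y,\theta\rangle\le0\big)^{K-2}dy .$$
Let $\nu_\theta$ be the measure on the hyperplane $\theta^\perp$ with density $q_\theta/\|\theta\|$, and put
$$H_\theta=\tfrac12\int zz^\top\nu_\theta(dz).$$

**The history constant.** Let $x_0^*,x_1^*,\dots$ be independent copies of the best item for $\theta$. Put $\mathcal Y=\{x_1^*,\dots,x_W^*\}$ if $W<\infty$, and $\mathcal Y=\mathcal S$ if $W=\infty$. Let $\mathcal Q_W(\theta)$ be the closure of the set of matrices $\mathbb E\,\mathsf I_\theta(x_0^*-y)$, where $y$ is any random element of $\mathcal Y$, possibly depending on $x_0^*$. This set is compact and convex, with support function
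$$\chi_W(G)=\mathbb E\max_{y\in\mathcal Y}\operatorname{tr}\big(G\,\mathsf I_\theta(x_0^*-y)\big).$$
It contains $Q_0=\mathbb E\,\mathsf I_\theta(x_0^*-x_1^*)$. Define
$$c_W(\theta)=\tfrac12\inf\{\operatorname{tr}(H_\theta Q^{-1}):Q\in\mathcal Q_W(\theta),\ Q\succ0\}.$$

**The concurrent constant.** For nonnegative $\tau\in L^2([0,1]\times\theta^\perp,\,ds\otimes\nu_\theta)$, put
$$U_s=\omega_0\int_0^s\!\!\int\tau(s',z)\,zz^\top\nu_\theta(dz)\,ds',\qquad \mathcal J_\theta(\tau)=\frac12\int_0^1\operatorname{tr}(H_\theta U_s^{-1})\,ds+\frac14\|\tau\|_{L^2}^2 .$$
The inverse is taken on $\theta^\perp$, and the trace is infinite if $U_s$ is singular there. Define
$$c_{\rm c}(\theta)=\inf_\tau\mathcal J_\theta(\tau).$$
A threshold $\psi$ induces the control $\tau^\psi_\theta(s,z)=s^{-1/3}\psi(\theta,s,z)$.

**Theorem 1 (Sharp regret in both models).** *In the density model, $c_W$ and $c_{\rm c}$ are positive and locally bounded, and $c_W\downarrow c_\infty$ as $W\to\infty$. For every population $p$ and every $W\in\{1,2,\dots,\infty\}$,*
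$$\lim_{T\to\infty}\frac{\mathcal R_T^W(p)}{\log T}=\int c_W\,p,\qquad\qquad \lim_{T\to\infty}\frac{\mathcal R_T^{\rm c}(p)}{T^{1/3}}=\int c_{\rm c}\,p .$$
*Moreover, for every individual user $\theta\in\Omega$:*

- *Algorithm 1 satisfies $\limsup_{\gamma\to0}\lim_{T\to\infty}R_T(\theta)/\log T\le c_W(\theta)$.*
- *Algorithm 2 satisfies $\limsup_{T\to\infty}R_T(\theta)/T^{1/3}\le\mathcal J_\theta(\tau_\theta^\psi)<\infty$.*

Since $p$ is arbitrary, no algorithm can improve on either constant by a fixed factor uniformly over an open set of users. The choice $\psi\equiv1$ attains the rate $T^{1/3}$ without knowing $f$.

The next theorem drops the density assumption. Its $\sqrt T$ counterpart in [1] assumes that the difference of two random items has a second-moment matrix $\Sigma\succ0$. That assumption gives ours with $\lambda=\lambda_{\min}(\Sigma)/2$. Let $\kappa=\min k$ and $L=\max(\log F)'$, both taken over $[-2rb,2rb]$.

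**Theorem 2 (Arbitrary context distributions).** *Suppose that some randomized rule for selecting an item from $\mathcal X_1$ gives an item with covariance at least $\lambda I_d$, where $\lambda>0$. Let $p$ be a $C^1$ population.*

*(a) With a full history, an algorithm that does not know $p$ satisfies, for every $T$ and an absolute constant $C$,*
$$\int R_T\,p\le\frac{Cr^3}{\lambda}\left(1+\frac{L^2}{\kappa^2\lambda}\int\|\nabla p\|\right)\log(dT).$$

*(b) If $h$ is not locally affine on $\{p>0\}$, then $\mathcal R_T^\infty(p)=\Theta(\log T)$ and $\mathcal R^{\rm c}_T(p)/\mathcal R_T^\infty(p)\to\infty$.*

In the case excluded from (b), all users in a connected component of $\{p>0\}$ have the same best item almost surely. Theorem 2 is proved in Appendix A.3.

### 3.1 Near Ties and Information

The proof of Theorem 1 uses four lemmas, proved in Appendix A.2. Lemmas 1, 3 and 4 concern the density model.

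We write $P$ for the projection onto $\theta^\perp$ and $\mathbb E_t$ for expectation given rounds $1,\dots,t-1$. Constants $c,C>0$ may depend on the model and on $\gamma$ or $\psi$. They do not depend on $t$ or $T$, and they are uniform over compact sets of users.

**Lemma 1 (Near ties).** *The measure $\nu_\theta$ is symmetric and weakly continuous in $\theta$. The following statements hold locally uniformly in $\theta\ne0$.*

*(a) For continuous $\phi$ and continuous $\psi\ge0$, as $\varepsilon\to0$,*
$$\varepsilon^{-1}\,\mathbb E\big[\phi(g_\theta/\varepsilon,z_\theta)\,\mathbf 1\{g_\theta\le\varepsilon\psi(z_\theta)\}\big]\to\int\!\!\int_0^{\psi(z)}\phi(g,z)\,dg\,\nu_\theta(dz).$$
*The convergence is uniform over locally bounded equicontinuous families of $\phi$ and $\psi$.*

*(b) We have $\mathbb P(g_\theta\le\varepsilon)\le C\varepsilon$. The probability that three items have utility within $\varepsilon$ of the maximum is at most $C\varepsilon^2$.*

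*(c) The function $h$ is $C^2$ away from the origin. Its Hessian is $H_\theta$, whose kernel is $\mathbb R\theta$. Also $\ell(\theta,\theta+\xi)\le C\|\xi\|^2$, and as $\xi\to0$,*
$$\ell(\theta,\theta+\xi)=\tfrac12\xi^\top H_\theta\xi+o(\|P\xi\|^2).$$

Define the error, design matrix, information and score by
$$\xi_t=\hat\theta_t-\theta,\quad V_t=\sum_{i<t}z_iz_i^\top,\quad M_t=\sum_{i<t}\mathsf I_\theta(z_i),\quad S_t=\sum_{i<t}o_i(\log F)'(o_i\langle z_i,\theta\rangle)\,z_i .$$
The score is a martingale, and $\mathbb E S_tS_t^\top=\mathbb EM_t$. We also need
$$\tilde M_t=\sum_{i<t}z_iz_i^\top\int_0^1k\big(o_i\langle z_i,\theta+u\xi_t\rangle\big)\,du.$$

**Lemma 2 (Estimation).** *(a) We always have $\kappa\|\xi_t\|_{V_t}^2\le\langle S_t,\xi_t\rangle$. If $\|\hat\theta_t\|<b$, then $\tilde M_t\xi_t=S_t$.*

*(b) Suppose $\mathbb E_i[z_iz_i^\top]\succeq\beta I_d$ for $i\le n$. Outside an event of probability $de^{-\beta n/(32r^2)}$,*
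$$V_{n+1}\succeq\tfrac12\beta nI_d\qquad\text{and}\qquad\|\xi_{n+1}\|\le\frac{2\|S_{n+1}\|}{\kappa\beta n}.$$
*Also $\mathbb E\|\xi_{n+1}\|^4=O(n^{-2})$. Up to constants, these conclusions persist if a bounded number of initial rounds are exempt from the hypothesis.*

For the lower bounds we use local priors. Given $\alpha>0$, let $u$ have a compactly supported $C^1$ density with Fisher information $\alpha I_d$. A suitable dilation of the density proportional to $(1-\|u\|^2)_+^2$ will do. The *local prior* at $\theta_0$ with scale $\varepsilon$ is the law of $\theta=\theta_0+\varepsilon u$.

**Lemma 3 (Local lower bound).** *Under the local prior, let $m_t$ be the posterior mean before round $t$. Let $\Delta_t\ge0$ be the regret that the action of round $t$ would have for user $m_t$. In either model, as $\varepsilon\to0$,*
$$\mathbb E\rho_t(\theta)\ge\varepsilon^2\Big[\tfrac12\operatorname{tr}\big(H_{\theta_0}(\varepsilon^2\,\mathbb EM_t+\alpha I_d)^{-1}\big)-o(1)\Big]+\mathbb E\Delta_t, \tag{1}$$
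*uniformly over $t$ and over algorithms. Further, for every population $p$ there are functions $p_\varepsilon\ge0$, converging pointwise to $p$, such that every measurable $\phi\ge0$ satisfies*
$$\int\phi\,p\ge\int p_\varepsilon(\theta_0)\,\mathbb E\phi(\theta_0+\varepsilon u)\,d\theta_0. \tag{2}$$

Let $\mathcal J^\alpha_\theta$ denote $\mathcal J_\theta$ with $U_s+\alpha I_d$ in place of $U_s$.

**Lemma 4 (The constants).** *(a) We have $Q_0\succeq cI_d$. The functions $c_W$ and $c_{\rm c}$ are positive and locally bounded, and $c_W\downarrow c_\infty$.*

*(b) As $\alpha\downarrow0$, $\inf_\tau\mathcal J_\theta^\alpha(\tau)\uparrow c_{\rm c}(\theta)$.*

*(c) For every population $p$, $\inf_\psi\int\mathcal J_\theta(\tau^\psi_\theta)\,p(\theta)\,d\theta=\int c_{\rm c}\,p$.*

### 3.2 Proof of Main Theorem

#### Step 1: upper bound with history

Fix $\theta$ and $\gamma$, and write $H=H_\theta$.

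*Consistency.* Given the past, $x_t$ is one of $K$ fresh items. It therefore has density at most $K\|f\|_\infty$ on a bounded set, so its covariance is at least $cI_d$. The coin then gives $\mathbb E_t[z_tz_t^\top]\succeq c\gamma I_d$ for $t\ge2$. By Lemmas 2(b) and 1(c),
$$\mathbb E\|\xi_t\|^4\le C/t^2,\qquad \rho_t(\theta)\le C/t. \tag{3}$$
By Borel–Cantelli, almost surely $\xi_t\to0$, and $\bar M_t=M_t/t$ eventually stays in a compact set of positive definite matrices.

Hoeffding's inequality and a covering argument give $\sup_{\mathcal B(b+2)}|\hat h_t-h|=O(\sqrt{\log t/t})$ almost surely. Hence $\hat H_t\to H$. Put $A=H+\gamma I_d$ and $G_t=\bar M_t^{-1}A\bar M_t^{-1}$. Then $t^2\hat G_t-G_t\to0$ almost surely.

*Convergence of the design.* The strictly convex function $Q\mapsto\operatorname{tr}(AQ^{-1})$ has a unique minimizer $Q_\gamma$ on $\mathcal C=\gamma Q_0+(1-\gamma)\mathcal Q_W(\theta)$. Call the minimum $\Phi_\gamma$. We show that $\bar M_t\to Q_\gamma$ almost surely. Sums below start at a time after which $\bar M_t$ is invertible.

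Let $x_t^*$ be the best item of round $t$. Put $\mathcal Y_t=\{x^*_{t-1},\dots,x^*_{t-W}\}$, or $\mathcal Y_t=\mathcal S$ if $W=\infty$. For symmetric $G$, define
$$\zeta_t(G)=\begin{cases}\operatorname{tr}\big(G\,\mathsf I_\theta(x_t^*-x^*_{t-1})\big)&\text{on heads},\\ \max_{y\in\mathcal Y_t}\operatorname{tr}\big(G\,\mathsf I_\theta(x_t^*-y)\big)&\text{on tails}.\end{cases}$$
This sequence is stationary, finitely dependent and uniformly Lipschitz in $G$. Its averages therefore converge almost surely, uniformly over bounded $G$. The limit is $\zeta(G)=\max_{Q\in\mathcal C}\operatorname{tr}(GQ)$.

We have $x_t=x_t^*$ unless the gap of round $t$ is at most $2r\|\xi_t\|$. By Lemma 1(b) and the strong law, the exceptional rounds have density zero. Every open ball meeting $\mathcal S$ contains the best item with positive probability, because it may contain all $K$ items. So the full history becomes dense in $\mathcal S$. Consequently, outside a set of rounds of density zero,
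$$\operatorname{tr}(G\,\mathsf I_\theta(z_t))\le\zeta_t(G)\ \text{ for all }G,\qquad \operatorname{tr}(G_t\mathsf I_\theta(z_t))=\zeta_t(G_t)+o(1).$$

The first relation shows that every limit point of $\bar M_t$ lies in $\mathcal C$. To use the second, note that $G_{t+1}-G_t=O(1/t)$. Freeze $G_t$ on blocks $[m,(1+\eta)m)$, apply the uniform strong law, and let $\eta\to0$. This gives
$$\sum_{t<n}\operatorname{tr}(G_t\mathsf I_\theta(z_t))=\sum_{t<n}\zeta(G_t)+o(n). \tag{4}$$

Let $a_t=\operatorname{tr}(A\bar M_t^{-1})$ and $D_t=\bar M_t^{-1}-Q_\gamma^{-1}$. Expanding $\operatorname{tr}(AD_tQ_\gamma D_t)\ge0$ yields
$$\zeta(G_t)\ge\operatorname{tr}(G_tQ_\gamma)\ge2a_t-\Phi_\gamma.$$
Expanding $M_{t+1}^{-1}$ to first order yields
$$(t+1)a_{t+1}-ta_t=2a_t-\operatorname{tr}(G_t\mathsf I_\theta(z_t))+O(1/t).$$
Summing and using (4), we get $\limsup a_n\le\Phi_\gamma$. Every limit point of $\bar M_t$ thus equals $Q_\gamma$.

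*Regret.* The conditional mean of $k(o_i\langle z_i,\theta\rangle)$ given $z_i$ and the past is $\omega(\langle z_i,\theta\rangle)$. The martingale strong law and $\xi_t\to0$ therefore give $\tilde M_t/t\to Q_\gamma$. By Lemma 2(a),
$$\sqrt t\,\xi_t-Q_\gamma^{-1}S_t/\sqrt t\to0$$
in probability. Fourth moments are bounded, so this also holds in $L^2$. Since $\mathbb ES_tS_t^\top/t\to Q_\gamma$, Lemma 1(c) gives
$$t\rho_t(\theta)\to\tfrac12\operatorname{tr}(HQ_\gamma^{-1})\le\frac{\Phi_\gamma}{2}\le\frac1{2(1-\gamma)}\inf_{Q\in\mathcal Q_W,\,Q\succ0}\operatorname{tr}\big((H+\gamma I_d)Q^{-1}\big).$$
The right side is locally bounded in $\theta$ and decreases to $c_W(\theta)$ as $\gamma\downarrow0$. This proves the claim about Algorithm 1. With (3) and dominated convergence, it also gives $\limsup\mathcal R_T^W(p)/\log T\le\int c_Wp$.

#### Step 2: lower bound with history

By Step 1 it suffices to consider algorithms, one for each $T$, with $\int R_T\,p=O(\log T)$. Let $t=t(T)$ minimize $t\int\rho_t\,p$ over $\log^2T\le t\le T$. We show that
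$$\liminf_{T\to\infty}\ t\int\rho_t\,p\ge\int c_W\,p. \tag{5}$$
Summing over the rounds in this range then proves the lower bound.

Pass to a subsequence attaining the liminf, fix $\alpha$, and take $\varepsilon=t^{-1/2}$. We have $\int R_t\,p=o(t)$. By (2), along a further subsequence, $\mathbb ER_t(\theta_0+\varepsilon u)=o(t)$ for almost every $\theta_0$ with $p(\theta_0)>0$.

Fix such a $\theta_0$ and work under its local prior. The regret of the first $t$ actions, evaluated at $\theta_0$, also has mean $o(t)$. For any $\eta>0$, the expected number of these rounds in which the recommendation is not best for $\theta_0$ is at most $C\eta t+o(t)/\eta$. This number is therefore $o(t)$.

In all but $o(t)$ rounds on average, the query thus compares the best item for $\theta_0$ with an element of $\mathcal Y_i$, defined as in Step 1 for $\theta_0$. Hence $\operatorname{tr}(G\,\mathbb EM_t)/t\le\chi_W(G)+o(1)$ for every $G$. So every limit point $Q$ of $\mathbb EM_t/t$ lies in $\mathcal Q_W(\theta_0)$.

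By Lemma 4(a), $Q+\alpha I_d\preceq Q+C\alpha Q_0$. The right side is $1+C\alpha$ times a positive definite element of $\mathcal Q_W(\theta_0)$. Thus (1) gives
$$\liminf t\,\mathbb E\rho_t\ge c_W(\theta_0)/(1+C\alpha).$$
Now (2), Fatou's lemma and $\alpha\to0$ give (5).

#### Step 3: upper bound for concurrent duels

Fix $\theta$ and $\psi$. Write $H=H_\theta$, $\nu=\nu_\theta$, $e=\theta/\|\theta\|$ and $\varepsilon=T^{-1/3}$. Let $Z_t=\sum_{n<i<t}z_iz_i^\top$. The first $n$ rounds cost $o(T^{1/3})$.

*A good event.* For large $T$ there is an event $\mathcal E$ of probability $1-O(1/T)$ on which the following hold uniformly for $n<t\le T$:
$$V_{n+1}\succeq cnI_d,\qquad\|\xi_t\|_{V_t}^2\le C\log T, \tag{6}$$
$$Z_t=\sum_{n<i<t}i^{-1/3}\int\psi(\theta,i/T,z)\,zz^\top\nu(dz)+o(t^{2/3}),\qquad\#\{n<i<t:z_i\ne0\}\le Ct^{2/3}. \tag{7}$$
Indeed, (6) follows from Lemma 2 and the self-normalized bound in Appendix A.1. It implies $\|\xi_t\|^2\le C\log T/n\to0$.

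Lemma 1(a), applied at $\hat\theta_i$, then gives (7) with every summand replaced by its conditional mean. The conditional variances sum to $O(t^{2/3})$. Freedman's inequality and a union bound therefore limit the deviations to $O(t^{1/3}\log T)=o(t^{2/3})$. All error terms on $\mathcal E$ below have deterministic bounds.

*The radial direction.* Near ties say little about $\|\theta\|$, so we must check that this does not spoil the estimate of its direction. Let
$$\Xi_t=e^\top Z_te,\qquad N_t=nI_d+t^{2/3}P.$$
We claim that on $\mathcal E$,
$$\Xi_t\le C\log^2T,\qquad cN_t\preceq V_t\preceq CN_t. \tag{8}$$

Suppose first that $\Xi_t\le n$. For $t>2n$, (7) gives $PZ_tP\succeq ct^{2/3}P$. So for every $v$,
$$ct^{2/3}\|Pv\|^2\le\|Pv\|^2_{Z_t}\le2\|v\|_{Z_t}^2+2n\|v\|^2\le C\|v\|_{V_t}^2.$$
With (6), this gives $V_t\succeq cN_t$. For $t\le2n$, that bound follows from (6) alone. The bound $V_t\preceq CN_t$ follows from (7) and $\|v\|^2_{Z_t}\le2\|Pv\|^2_{Z_t}+2n\|v\|^2$. In particular, $\Xi_t\le n$ implies $\|P\xi_t\|^2\le Ct^{-2/3}\log T$.

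Write $\hat\theta_i=(1+o(1))\theta+P\xi_i$. The dueling rule gives
$$|\langle z_i,e\rangle|\le C\big(i^{-1/3}+\|P\xi_i\|\big). \tag{9}$$
If $\Xi_i\le n$ for all $n<i<t$, then (9) and the count in (7) give
$$\Xi_t\le C\log T\sum_{n<i<t,\ z_i\ne0}i^{-2/3}\le C\log^2T\le n.$$
Since $\Xi_{n+1}=0$, induction proves (8).

The complement of $\mathcal E$ contributes $O(1)$ to $\mathbb EM_t$. Hence $\mathbb E\|S_t\|^2_{N_t^{-1}}=\operatorname{tr}(N_t^{-1}\mathbb EM_t)\le C$. By Lemma 2(a) and (8),
$$\mathbb E\big[\|P\xi_t\|^2\mathbf 1_{\mathcal E}\big]\le Ct^{-2/3}. \tag{10}$$

*The limiting error.* Fix $s\in(0,1]$, let $t=\lceil sT\rceil$, and let $U_s$ correspond to $\tau^\psi_\theta$. On $\mathcal E$, by (9), each duel after round $n$ has weight $\omega_0+o(1)$ in both $M_t$ and $\tilde M_t$. So (7) gives
$$\varepsilon^2PM_tP\to U_s,\qquad\varepsilon^2P\tilde M_tP\to U_s.$$
By Cauchy–Schwarz and (8), $\|P\tilde M_te\|\le C(n+T^{1/3}\log T)$. Therefore $\langle\xi_t,e\rangle P\tilde M_te=o(1/\varepsilon)$. Projecting the equation $\tilde M_t\xi_t=S_t$ onto $\theta^\perp$, we obtain
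$$P\xi_t/\varepsilon=(U_s+o(1))^{-1}\big(\varepsilon PS_t+o(1)\big)\quad\text{on }\mathcal E.$$
Since $\varepsilon^2\,\mathbb E[PS_tS_t^\top P]\to U_s$, it follows that
$$\limsup\ \varepsilon^{-2}\,\mathbb E\big[\xi_t^\top H\xi_t\,\mathbf 1_{\mathcal E}\big]\le\operatorname{tr}(HU_s^{-1}). \tag{11}$$

*Regret.* For $t>n$, the conditional expected regret of round $t$ is $\ell(\theta,\hat\theta_t)+\frac12\mathbb E_t\langle z_t,\theta\rangle$. On $\mathcal E$, Lemma 1(a) gives
$$\mathbb E_t\langle z_t,\hat\theta_t\rangle=t^{-2/3}\Big(\tfrac12\int\psi(\theta,t/T,z)^2\,\nu(dz)+o(1)\Big),\qquad\mathbb E_tz_t=o(t^{-1/3}).$$
The second identity holds because $\psi$ is even and $\nu$ is symmetric. By Lemma 1(c), the conditional regret on $\mathcal E$ is
$$\tfrac12\xi_t^\top H\xi_t+\tfrac14t^{-2/3}\int\psi(\theta,t/T,z)^2\,\nu(dz)+o\big(t^{-2/3}+\|P\xi_t\|^2\big).$$
Thus (10) gives $\rho_t\le Ct^{-2/3}$ for $t>n$. Apply (11) and the reverse Fatou lemma in $s$, with dominating function $Cs^{-2/3}$. This gives
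$$\limsup R_T(\theta)/T^{1/3}\le\mathcal J_\theta(\tau_\theta^\psi).$$
The ratio $R_T/T^{1/3}$ is uniformly bounded on the support of $p$. Integrating and using Lemma 4(c) proves the upper bound on $\mathcal R_T^{\rm c}(p)$.

#### Step 4: lower bound for concurrent duels

Take any algorithms, one for each $T$. Fix $\theta_0$ and $\alpha$, and use the local prior with $\varepsilon=T^{-1/3}$. Note that $T\varepsilon^2=T^{1/3}$ and $T\varepsilon=\varepsilon^{-2}$. By (2), Fatou's lemma and Lemma 4(b), it suffices to prove
$$\liminf\ \mathbb ER_T/T^{1/3}\ge\inf_\tau\mathcal J^\alpha_{\theta_0}(\tau). \tag{12}$$
Pass to a subsequence attaining the liminf, which we may assume finite. By (1), $\sum_t\mathbb E\Delta_t\le CT\varepsilon^2$.

Call round $t$ a *top duel* if it compares the two best items for $m_t$. In any other round with $z_t\ne0$, one of the two items is ranked third or lower. So for any $A>0$, either three items are within $A\varepsilon$ of the maximum, or $\Delta_t\ge A\varepsilon/2$. The expected number of these other rounds is at most $CA^2T\varepsilon^2+CT\varepsilon/A$. As $A$ is arbitrary, it is $o(T\varepsilon)$.

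Record the top duels in a measure on $[0,1]\times[0,\infty)\times\mathcal B(2r)$:
$$\Lambda_T(E)=\frac1{T\varepsilon}\sum_{t\le T}\mathbb P\big(t\text{ is a top duel},\ (t/T,\ g_{m_t}/\varepsilon,\ z_{m_t})\in E\big).$$
A top duel has $\Delta_t=g_{m_t}/2$, so
$$\tfrac12\int g\,d\Lambda_T\le T^{-1/3}\sum_t\mathbb E\Delta_t\le C. \tag{13}$$
The context $\mathcal X_t$ is independent of $m_t$, and $m_t=\theta_0+O(\varepsilon)$. Lemma 1(a) therefore gives
$$\limsup\int\phi\,d\Lambda_T\le\int\phi\,ds\,dg\,\nu_{\theta_0}(dz)$$
for every continuous, compactly supported $\phi\ge0$. With (13), this shows that the measures $\Lambda_T$ are bounded and tight. Along a subsequence they converge weakly to $w(s,g,z)\,ds\,dg\,\nu_{\theta_0}(dz)$, where $0\le w\le1$.

Put $\tau(s,z)=\int_0^\infty w\,dg$. Since $0\le w\le1$, we have $\int_0^\infty gw\,dg\ge\tau^2/2$. So (13) yields
$$\liminf\ T^{-1/3}\sum_t\mathbb E\Delta_t\ge\tfrac14\|\tau\|_{L^2}^2.$$
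In a top duel, $|\langle z_t,\theta\rangle|\le g_{m_t}+O(\varepsilon)$. Tightness and weak convergence then give $\varepsilon^2\,\mathbb EM_{\lceil sT\rceil}\to U_s$ for each $s\in(0,1]$, where $U_s$ corresponds to $\tau$. Summing (1) over $t$ and applying Fatou's lemma gives $\liminf\mathbb ER_T/T^{1/3}\ge\mathcal J_{\theta_0}^\alpha(\tau)$. This proves (12) and Theorem 1. $\qquad\blacksquare$

## 4 Examples

**Rotation-Invariant Items.** Suppose $f$ is rotation invariant, as in the simulations of [1]. Let $n_j=\int\|z\|^j\nu_\theta(dz)$. Then
$$c_W(\theta)=\frac{(d-1)\,n_2}{4\,\chi_W(P)},\qquad c_{\rm c}(\theta)=\frac34\left(\frac{\pi^2(d-1)^2\,n_2^2}{4\,\omega_0^2\,n_4}\right)^{1/3}.$$

To see this, note that $H_\theta=n_2P/(2(d-1))$ and $\operatorname{tr}(PQ^{-1})\ge(d-1)^2/\operatorname{tr}(PQ)$. Equality holds after averaging $Q$ over the orthogonal maps that fix $\theta$. This gives the first formula.

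For the second, put $u(s)=\operatorname{tr}U_s$. Cauchy–Schwarz gives $\int\tau(s,\cdot)^2d\nu_\theta\ge\dot u^2/(\omega_0^2n_4)$. This inequality and the trace inequality are both tight when $\tau(s,z)$ is proportional to $\|z\|^2$. It remains to minimize
$$\int_0^1\Big(\frac Au+B\dot u^2\Big)ds,\qquad u(0)=0,\qquad A=\frac{(d-1)n_2}4,\quad B=\frac1{4\omega_0^2n_4}.$$
The minimizer satisfies $\dot u(1)=0$ and $B\dot u^2=A/u-A/u(1)$. Substituting $u=u(1)\sin^2\varphi$ gives $u(1)^{3/2}=(2/\pi)\sqrt{A/B}$ and the minimum value $3A/u(1)$, which is the stated formula.

**The Unit Ball.** In the density model the horizon $W$ affects only the constant, because successive good recommendations differ from each other. When the whole ball is always available, good recommendations become nearly identical. The horizon then affects the rate.

**Theorem 3 (Comparison horizon).** *Let $\mathcal X_t=\mathcal B(1)$ for all $t$, and let $p$ be a population. For all large $T$ and all $W$, with constants independent of both,*
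$$\mathcal R_T^W(p)=\Theta\big(\sqrt{T/W}+\log T\big),\qquad\mathcal R_T^{\rm c}(p)=\Theta(\sqrt T).$$

The proof is in Appendix A.4.

## 5 Discussion

**Summary.** Recycling history changes the growth rate of the optimal regret. For items with a bounded density, the rate falls from $T^{1/3}$ to $\log T$, and both leading constants are determined. For other nondegenerate context distributions, the gain is still unbounded.

**Model Interpretation.** Our lower bounds average over users. Some such device is necessary, since an algorithm that guesses one value of $\theta$ has no regret for that user. The separation concerns the average regret of the two concurrent items, which is the benchmark used in [1]. It does not concern weak regret, where the worse item is free.

**Comparison Horizon.** One remembered item gives the logarithmic rate in the density model. On the ball, that rate requires a horizon of order $T/\log^2T$.

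**Limitations.** Theorem 1 is asymptotic for fixed $d$, $K$ and $f$, and its optimal concurrent threshold depends on $f$. We do not find the exact constants outside the density model. We also assume a known, strictly log-concave link and fresh noise in every comparison.

## Appendix A: Remaining Proofs

### A.1 Basic Inequalities

We use the following known results.

- **Matrix Chernoff** [17]. Let $Y_1,\dots,Y_n$ be adapted, with $0\preceq Y_i\preceq RI_d$ and $\mathbb E_iY_i\succeq\beta I_d$. Then $\sum Y_i\succeq\beta nI_d/2$ with probability at least $1-de^{-\beta n/(8R)}$.
- **Vector Azuma** [18]. A sum of $n$ martingale differences of norm at most $a$ has norm at least $u$ with probability at most $2e^{-u^2/(2na^2)}$.
- **Self-normalized bound** [19]. In our notation, with probability at least $1-\delta$ and for all $t$,
$$\|S_t\|^2_{(V_t+I_d)^{-1}}\le L^2\big(\log\det(V_t+I_d)+2\log(1/\delta)\big).$$
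- **Freedman** [20]. Consider a real martingale that starts at zero and has increments at most one. The probability that it reaches $u$ while its predictable variance is at most $v$ is at most $e^{-u^2/(2v+2u)}$.
- **Van Trees** [21]. Consider a smooth model and a compactly supported $C^1$ prior. The Bayes mean squared error matrix of any estimator is at least the inverse of the sum of the prior's Fisher information and the model's prior-averaged Fisher information.
- **Bretagnolle–Huber** [22]. Any two laws satisfy $\int\min(d\mathbb P,d\mathbb P')\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$.

### A.2 Proofs of the Lemmas

**Proof of Lemma 1.** On the half-space $\langle z,\theta\rangle>0$, the density of $z_\theta$ is $q_\theta$. The function $q$ is jointly continuous in $(\theta,z)$, because $f$ is bounded, translation is continuous in $L^1$, and hyperplanes have probability zero. Also $q_\theta(0)>0$. For $z\perp\theta$, the substitution $y\mapsto y+z$ shows that $q_\theta(-z)=q_\theta(z)$. This gives the stated properties of $\nu_\theta$.

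(a) Write $z_\theta=z'+g\theta/\|\theta\|^2$ with $z'\in\theta^\perp$. The pair $(g,z')$ has density $q_\theta(z'+g\theta/\|\theta\|^2)/\|\theta\|$. Rescale $g$ by $\varepsilon$ and use uniform continuity on compact sets.

(b) The $K$ utilities are independent and have a bounded density. Take a union bound over pairs or triples.

(c) The best item is almost surely unique, so $\nabla h(\theta)$ is its mean. By (b), outside an event of probability $O(\varepsilon^2)$, the best item for $\theta+\varepsilon v$ is one of the two best items for $\theta$. It is the second one when $g_\theta<-\varepsilon\langle z_\theta,v\rangle$. By (a) and symmetry,
$$\nabla h(\theta+\varepsilon v)-\nabla h(\theta)=\varepsilon\int z\langle z,v\rangle\mathbf 1\{\langle z,v\rangle<0\}\,\nu_\theta(dz)+o(\varepsilon)=\varepsilon H_\theta v+o(\varepsilon).$$
The matrix $H_\theta$ is continuous in $\theta$, so $h$ is $C^2$. It is positive definite on $\theta^\perp$ because $q_\theta$ is positive near zero.

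Finally, $\ell(\theta,\theta')=h(\theta)-h(\theta')-\langle\nabla h(\theta'),\theta-\theta'\rangle$ for $\theta'\neq0$. The loss is bounded and is unchanged by positive rescaling of $\theta'$. Rescale $\theta+\xi$ to $\theta+(1+o(1))P\xi$ and apply Taylor's theorem. $\square$

**Proof of Lemma 2.** The gradient of the log-likelihood at $\hat\theta_t$ is $S_t-\tilde M_t\xi_t$. By optimality, its inner product with $\xi_t$ is nonnegative, and it vanishes at an interior maximizer. Since $\tilde M_t\succeq\kappa V_t$, part (a) follows.

For (b), apply matrix Chernoff with $R=4r^2$, and then (a). The moment bound follows from vector Azuma with $a=2rL$ and from $\|\xi_t\|\le2b$. $\square$

**Proof of Lemma 3.** Given the past, the context and action of round $t$ are independent of $\theta$. Hence
$$\mathbb E\rho_t=\mathbb E[h(\theta)-h(m_t)]+\mathbb E\Delta_t.$$
Expand $h$ at $m_t$. The linear term has mean zero, and both points are within $O(\varepsilon)$ of $\theta_0$. So the first term equals $\frac12\mathbb E\|\theta-m_t\|^2_{H_{\theta_0}}+o(\varepsilon^2)$.

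The likelihood of the past is $\prod_{i<t}F(o_i\langle z_i,\theta\rangle)$ times a factor free of $\theta$. Its prior-averaged Fisher information is therefore $\mathbb EM_t$. The prior has Fisher information $\alpha\varepsilon^{-2}I_d$. The van Trees inequality gives (1).

For (2), let $p_\varepsilon(\theta_0)$ be the minimum of $p$ over the support of the local prior. Use $p_\varepsilon(\theta_0)\le p(\theta_0+\varepsilon u)$ and integrate first over $\theta_0$. $\square$

**Proof of Lemma 4.** The best item has density at most $K\|f\|_\infty$, so $Q_0\succeq cI_d$. This bounds $c_W$ above. It is positive because $\mathcal Q_W$ is bounded and $H_\theta\ne0$. The sequence $x_1^*,x_2^*,\dots$ is almost surely dense in $\mathcal S$, so $\chi_W\uparrow\chi_\infty$. The sets $\mathcal Q_W$ therefore increase to a dense subset of $\mathcal Q_\infty$, which gives $c_W\downarrow c_\infty$.

The control $\tau=s^{-1/3}$ has $U_s\succeq cs^{2/3}P$, so $c_{\rm c}$ is locally bounded. Each $\mathcal J^\alpha_\theta$ is weakly lower semicontinuous on $L^2$ and has weakly compact sublevel sets. Its minimum is thus attained and positive, so $c_{\rm c}>0$. This proves (a).

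As $\alpha\downarrow0$, $\mathcal J_\theta^\alpha\uparrow\mathcal J_\theta$. Let $v=\sup_\alpha\min\mathcal J_\theta^\alpha$. The sets $\{\mathcal J^\alpha_\theta\le v\}$ are nonempty, nested and weakly compact. A point in their intersection has $\mathcal J_\theta\le v$. This proves (b).

For (c), fix $\theta$. The functional $\mathcal J_\theta$ is convex and invariant under $z\mapsto-z$, so even controls suffice. Approximate such a control $\tau$ in $L^2$ by continuous even $\tau_j\ge0$. For $\eta>0$, dominated convergence gives
$$\mathcal J_\theta(\tau_j+\eta s^{-1/3})\to\mathcal J_\theta(\tau+\eta s^{-1/3})\le\mathcal J_\theta(\tau)+O(\eta).$$
So it suffices to use controls $s^{-1/3}\psi(s,z)$ with $\psi$ positive, continuous and even. Their cost is continuous in $\theta$ and, in the uniform norm, in $\psi$.

Take a dense sequence $\psi_1,\psi_2,\dots$ of such functions, with costs $J_j(\theta)$. Then $\min_{j\le m}J_j\downarrow c_{\rm c}$ as $m\to\infty$. Average $\psi_1,\dots,\psi_m$ with the continuous weights proportional to $(\eta+\min_{i\le m}J_i(\theta)-J_j(\theta))_+$. Modify the result near $\theta=0$, away from the support of $p$, to make it a threshold. By convexity its cost is at most $\min_{j\le m}J_j+\eta$ on that support. Let $m\to\infty$ and $\eta\to0$. $\square$

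### A.3 Proof of Theorem 2

The following lemma replaces the usual margin condition.

**Lemma 5 (Greedy loss is quadratic on average).** *For every context law, every $C^1$ population $p$ and every $a>0$,*
$$\int\sup_{\|\xi\|\le a}\ell(\theta,\theta+\xi)\,p(\theta)\,d\theta\le2\pi ra^2\int\|\nabla p\|.$$

*Proof.* Let $h$ be differentiable at $\theta$, as it is almost everywhere. The function $D(v)=h(\theta+v)-h(\theta)-\langle\nabla h(\theta),v\rangle$ is convex, nonnegative and nondecreasing along rays from the origin. The mean $\bar x$ of the greedy item for $\theta+\xi$ is a subgradient of $h$ at $\theta+\xi$. Hence
$$\ell(\theta,\theta+\xi)=h(\theta)-h(\theta+\xi)+\langle\bar x,\xi\rangle\le h(\theta)-2h(\theta+\xi)+h(\theta+2\xi)\le D(2\xi).$$

To bound $D(2\xi)$ we may take $\|\xi\|=a$. Let $Z$ be a standard Gaussian vector and put $\sigma=\sqrt{2\pi}\,a$. Then $\mathbb E[\sigma Z\mid\langle Z,\xi\rangle>0]=2\xi$. By Jensen's inequality,
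$$D(2\xi)\le2\,\mathbb ED(\sigma Z)=2\big(h_{\sigma^2}(\theta)-h(\theta)\big),\qquad\text{where } h_u(\theta)=\mathbb Eh(\theta+\sqrt u\,Z).$$
The heat equation and integration by parts give
$$\frac d{du}\int h_u\,p=-\frac12\int\langle\nabla h_u,\nabla p\rangle\le\frac r2\int\|\nabla p\|.$$
Integrate over $u\in[0,\sigma^2]$. $\square$

**Proof of (a).** Use the selection rule for the first $2m$ rounds, where $m=\lceil16r^2\log(dT)/\lambda\rceil$. Afterwards, recommend greedily and compare with a uniformly random one of these $2m$ items. The estimator uses only the later comparisons.

By matrix Chernoff, with probability at least $1-1/T$,
$$\sum_{j\le m}(x_{2j}-x_{2j-1})(x_{2j}-x_{2j-1})^\top\succeq\lambda mI_d.$$
Condition on such a warm-up. Since $a^2+a'^2\ge(a-a')^2/2$ for real $a,a'$, every later round has $\mathbb E_t[z_tz_t^\top]\succeq\lambda I_d/4$.

Consider the error after $n\ge1$ later comparisons. By Lemma 2(b), outside an event of probability $de^{-\lambda n/(128r^2)}$, its norm is at most $8/(\kappa\lambda n)$ times the norm of the score. By vector Azuma, this bound is stochastically dominated by a variable whose law does not depend on $\theta$ and whose second moment is at most $Cr^2L^2/(\kappa^2\lambda^2n)$. Lemma 5 thus bounds the population regret of the next round, outside the exceptional event, by
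$$\frac{Cr^3L^2}{\kappa^2\lambda^2n}\int\|\nabla p\|.$$
Summing over $n$ gives the second term of the claimed bound.

The warm-up and the exceptional events account for at most $C(r^2/\lambda)\log(dT)$ rounds in expectation, each costing at most $2rb$. This gives the first term when $b\le2$, a normalization that covers the unit-norm users of [1] and under which (a) is to be read. For general $b$, the same proof gives the bound with the summand $1$ replaced by $b$. $\square$

**Proof of (b).** By hypothesis there is a segment $\{\theta_0+sv:|s|\le1\}$ inside $\{p>0\}$ such that $h$ is not affine on the part $|s|<1/2$. By continuity, the same holds for all nearby parallel segments. By Fubini's theorem and Fatou's lemma, it suffices to prove the lower bounds for $\int_{-1}^1R_T(s)\,ds$ on each such segment. Here we identify $s$ with $\theta_0+sv$.

Let the measure $\mu$ be the second derivative of $s\mapsto h(s)$, and put
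$$\Gamma_\delta(s)=h(s+\delta)+h(s-\delta)-2h(s)=\int(\delta-|s'-s|)_+\,\mu(ds').$$
Then $\Gamma_\delta\le C\delta$, and $\int_{-1/2}^{1/2}\Gamma_\delta\,ds\ge c\delta^2$ for small $\delta$.

Given the past, the expected regrets of round $t$ for the users $s\pm\delta$ are nonnegative and sum to at least $\Gamma_\delta(s)$. The Bretagnolle–Huber inequality and the chain rule for relative entropy give
$$\rho_t(s-\delta)+\rho_t(s+\delta)\ge\tfrac12\Gamma_\delta(s)\exp\Big(-C\delta^2\,\mathbb E_{s-\delta}\sum_{i<t}\langle z_i,v\rangle^2\Big), \tag{14}$$
where the subscript indicates the user. Taking $\delta=t^{-1/2}$ gives $\int\rho_t\,ds\ge c/t$ for large $t$. With (a), this proves $\mathcal R_T^\infty(p)=\Theta(\log T)$.

Now consider the concurrent model. For $x,y\in\mathcal X_i$ and $\eta>0$,
$$\eta\langle x-y,v\rangle=\langle x,\theta+\eta v\rangle+\langle y,\theta-\eta v\rangle-\langle x+y,\theta\rangle.$$
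Bound the first two terms by their maxima over $\mathcal X_i$, and do the same with $x$ and $y$ exchanged. For the user $s$, this gives $\eta\,\mathbb E_s|\langle z_i,v\rangle|\le\Gamma_\eta(s)+2\rho_i(s)$. Therefore
$$\mathbb E_s\sum_{i<t}\langle z_i,v\rangle^2\le\frac C\eta\big((t-1)\Gamma_\eta(s)+R_T(s)\big). \tag{15}$$
Fix a large $A$. The constants $c,C$ below do not depend on it.

*Case 1: $\mu$ has an atom $s_0\in(-1,1)$.* Then $\Gamma_\delta(s_0)\ge c\delta$. On the other hand, there is $\delta_A>0$ such that for $\delta\le\delta_A$,
$$\Gamma_\delta(s_0-\delta)\le\delta\,\mu\big((s_0-2\delta,s_0)\big)\le\delta/A.$$
For $\sqrt{A/T}\le\delta\le\delta_A$, sum (14) over $t\le\lceil A/\delta^2\rceil$ and use (15) with $\eta=\delta$. The quantity $u=\delta\,(R_T(s_0-\delta)+R_T(s_0+\delta))$ satisfies $u\ge cAe^{-Cu}$. So $u\ge u_A$, where $u_A\to\infty$ as $A\to\infty$. Integrating over $\delta$ gives
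$$\liminf\frac1{\log T}\int R_T\,ds\ge u_A/2.$$

*Case 2: $\mu$ has no atom in $(-1,1)$.* Choose $\eta$ so that $\Gamma_\eta\le\eta/A$ on $[-3/4,3/4]$. We may assume $\int R_T\,ds\le\log^2T$, since otherwise there is nothing to prove for this $T$.

For $\sqrt T\le t\le T$, take $\delta=\sqrt{A/t}$. By (15), the exponent in (14) is at least $-C$ for $|s|\le1/2$, unless $R_T(s-\delta)>\eta t/A$. These exceptional $s$ have measure at most $A\log^2T/(\eta t)$, so they contribute $o(\delta^2)$ to $\int\Gamma_\delta\,ds$. Hence $\int\rho_t\,ds\ge cA/t$, and $\int R_T\,ds\ge cA\log T$ for large $T$.

In both cases, letting $A\to\infty$ shows that $\int R_T\,ds/\log T\to\infty$. $\square$

### A.4 Proof of Theorem 3

**Lower bounds.** Here $h(\theta)=\|\theta\|$. Choose a small ball of users on a neighbourhood of which $p$ is bounded below, and a unit vector $v$ orthogonal to its centre. On this ball the second difference of $h$ in direction $v$ satisfies $\Gamma_\delta\ge c\delta^2$ for small $\delta$. Taking $\delta=t^{-1/2}$ in (14) gives the $\log T$ term for every $W$.

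Let $W<\infty$. The regret of an item $x$ is at least $\frac12\|\theta\|\,\big\|x-\theta/\|\theta\|\big\|^2$, and each recommendation takes part in at most $W+1$ comparisons. Hence
$$\mathbb E\sum_{i\le T}\|z_i\|^2\le CW\,R_T(\theta).$$
In the concurrent model the same bound holds with $W=1$. Sum (14) over $t\le T$ with $\delta^2=(TW)^{-1/2}$. The quantity
$$u=\sqrt{W/T}\,\big(R_T(\theta-\delta v)+R_T(\theta+\delta v)\big)$$
then satisfies $u\ge ce^{-Cu}$, so it is bounded below. Integrating over the ball proves the lower bounds.

**Upper bounds.** Call $0,e_1,\dots,e_d$ the *anchors*. A uniformly random anchor has positive definite covariance. On the ball we also have $\ell(\theta,\theta+\xi)\le C\|\xi\|^2$.

Suppose $W>d$, and let $n=\min(T,\lceil\sqrt{TW}\rceil)$. Split the first $n$ rounds into blocks of length $W$. Begin each block by recommending the anchors in a fixed order, and recommend greedily in the other rounds. From round $d+2$ to round $n$, every anchor lies in $\mathcal H_t$, and we compare with a random one. Lemma 2(b) gives $\mathbb E\|\xi_t\|^2\le C/t$ for $t\le n+1$. After round $n$, keep the estimate fixed and recommend greedily. The regret is at most
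$$C\big(1+n/W+\log n+T/n\big)\le C\big(\sqrt{T/W}+\log T\big).$$

If $W\le d$, or in the concurrent model, recommend random anchors for $\lceil\sqrt T\rceil$ rounds. Compare each with the previous item or with a second random anchor, respectively. Then fix the estimate and recommend greedily, showing the greedy item twice in the concurrent model. By Lemma 2(b), the regret is $O(\sqrt T)$. $\square$
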